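\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Comment}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Cb}{\bar C}
\newcommand{\sH}{\mathsf H}\newcommand{\sG}{\mathsf G}\newcommand{\sS}{\mathsf S}
\newcommand{\sK}{\mathsf K}\newcommand{\sL}{\mathsf L}\newcommand{\sD}{\mathsf D}
\newcommand{\sM}{\mathsf M}\newcommand{\sE}{\mathsf E}\newcommand{\sN}{\mathsf N}
\newcommand{\sI}{\mathsf I}\newcommand{\sT}{\mathsf T}\newcommand{\cB}{\mathcal B}

\title{The Regularized Secret-Key Capacity of Gaussian MIMO Channels with Finite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

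\begin{document}
\maketitle

\begin{abstract}
We study secret-key agreement over Gaussian multiple-input multiple-output (MIMO) wiretap channels with finite memory, when the legitimate terminals may hold an unlimited public discussion after every channel use. The channel is known, the input power is constrained, and the noises at the receiver and at the eavesdropper are independent, with positive definite spectra. Without discussion such a channel reduces to independent frequency bins. We show that this reduction fails once discussion is allowed. We give a concave program over an input spectrum and a strictly causal filter, with value $\Cb$, and prove that the key capacity lies between $\Cb-4\log_2 n_r-15$ and $\Cb$ bits, where $n_r$ is the number of receive antennas. It follows that $\Cb$ is exactly the regularized capacity, that is, the capacity per copy of many parallel copies. For a single copy, we prove that allocating power across frequencies achieves capacity if and only if one explicit transfer function is causal, and that it can fall short by an unbounded factor. Finally, we exhibit a two-tap channel whose capacity is strictly below $\Cb$, so the regularization cannot be removed.
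\end{abstract}

\section{Introduction}
A transmitter (Tx) and a receiver (Rx) whose channel is overheard by an eavesdropper (Ev) can protect a message in two ways. They can use a wiretap code \cite{Wyner,CK}. Alternatively, they can use the channel to create correlated observations, and turn these into a secret key by talking over an authenticated public channel \cite{Maurer,AC}. The key then encrypts the message, so the \emph{secret-key capacity} is also the secrecy capacity with public discussion. It is the relevant limit when the Rx can talk back, and it can be positive even when the Ev has the better channel. For a memoryless channel whose outputs $Y$ and $Z$ are independent given the input $X$, it equals $\max I(X;Y|Z)$, and it is achieved by inputs which ignore the discussion \cite{Maurer,AC}. Gaussian multiple-input multiple-output (MIMO) channels of this kind were treated in \cite{WBS}.

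Wireless and powerline channels have intersymbol interference and colored noise. Shlezinger, Zahavi, Murin, and Dabora \cite{SZMD} found the secrecy capacity, without discussion, of the Gaussian MIMO wiretap channel with finite memory. They showed that it is asymptotically a family of parallel memoryless channels, one for each frequency, to which \cite{KW,OH} apply. Applying the memoryless key formula at each frequency and optimizing the input spectrum gives a key rate $C_0$, which we call the \emph{water-filling rate}. Here, however, the reduction provides no converse. It treats a block of inputs as chosen at once, whereas the Tx can let each input depend on what the Rx has said about the preceding outputs.

Two lines of work suggest that this matters. Noiseless output feedback increases the capacity of Gaussian channels with memory \cite{Butman,CP,Kim,SKH}. Secrecy with such a feedback link was studied in \cite{GBP,LLPS}, where the Ev has no noiseless copy of the feedback. For memoryless multiple-access channels, Tyagi and Watanabe \cite{TW} converted feedback codes into key agreement protocols whose inputs depend on public messages. To the best of our knowledge, it has not been known whether water-filling is optimal for key agreement over Gaussian channels with memory, or what should replace it.

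\smallskip
{\bf{\slshape Main Contributions}:} We consider the channel of \cite{SZMD}, with known parameters, independent noises with positive definite spectra, and unlimited public discussion after each channel use.
\begin{itemize}
\item We bound the key capacity $C_K$ above by the value $\Cb$ of a concave spectral program, and below by $\Cb-4\log n_r-15$ bits, where $n_r$ is the number of Rx antennas. The gap does not depend on the power, the memory, or the gains. Hence $\Cb$ is the exact capacity per copy of many parallel copies (Theorem~\ref{thm:main}), and the exact wideband limit for channels with commensurate echo delays (Corollary~\ref{cor:echo}).
\item We determine exactly when $C_K=C_0$ (Theorem~\ref{thm:crit}). For a scalar frequency-selective channel with a minimum-phase Tx--Rx link, $C_K>C_0$ at all powers but at most one (Corollary~\ref{cor:scalar}). The ratio $C_K/C_0$ is unbounded over channels with two Tx antennas (Proposition~\ref{pro:gain}), whereas feedback at most doubles ordinary Gaussian capacity \cite{CP}.
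\item We give a two-tap channel with $C_0<C_K<\Cb$ (Theorem~\ref{thm:gap}). For large $N$, $N$ copies of this channel yield more than $N$ times its capacity.
\end{itemize}
The main step is the converse, which must cover nonlinear and interactive protocols. It uses the auxiliary receiver method of Gohari and Anantharam \cite{GA}. The new element is the construction of the auxiliary receiver from the Lagrange multiplier of the Gaussian problem, in such a way that the inputs can be eliminated one at a time in reverse order. When $C_K>C_0$, we do not determine the exact capacity of a single copy.

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:main} derives the capacity bounds, and Section~\ref{sec:disc} develops their consequences. Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Notations and Problem Formulation}\label{sec:model}
\subsection{Notations}
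All signals are real. We write $(\cdot)^T$ for the transpose, $(\cdot)^*$ for the conjugate transpose, $\succeq$ for the semidefinite order, and $*$ for convolution. Entropy, differential entropy, and binary entropy are $H$, $h$, and $h_2$. Information is in bits unless stated otherwise.

A matrix function of frequency is expanded as $f(\omega)=\sum_\tau f[\tau]e^{-j\omega\tau}$, and its coefficients are always real. It is \emph{causal} if $f[\tau]=0$ for $\tau<0$, and \emph{strictly causal} if also $f[0]=0$. We put $\av f=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)d\omega$. The block Toeplitz matrix with blocks $f[i-k]$, $1\le i,k\le n$, is $\sT_n(f)$. For a stacked vector $Y=(Y_1,\dots,Y_n)$, the subvectors $Y_{\le i}$ and $Y_{>i}$ consist of the indicated blocks. Triangularity always refers to blocks indexed by time.

\subsection{Channel Model}
The linear time-invariant Gaussian MIMO wiretap channel (LGMWTC) has input $X_i\in\mathbb R^{n_t}$ and outputs $Y_i\in\mathbb R^{n_r}$ at the Rx and $Z_i\in\mathbb R^{n_e}$ at the Ev:
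\begin{equation}\label{eq:chan}
Y_i=\sum_{\tau=0}^m\sH'[\tau]X_{i-\tau}+W'_i,\qquad
Z_i=\sum_{\tau=0}^m\sG'[\tau]X_{i-\tau}+U'_i .
\end{equation}
The noises $W'$ and $U'$ are independent, zero-mean, stationary Gaussian processes. Their autocorrelations vanish beyond lag $m$, and their spectral densities $\mathsf C_W$ and $\mathsf C_U$ are positive definite at every frequency. All terminals know these parameters.

By the matrix Fej\'er--Riesz theorem, $\mathsf C_W=\ell\ell^*$, where $\ell$ is a causal polynomial of degree at most $m$ whose inverse is causal with exponentially decaying coefficients. The whitened transfer functions are
\[
\sH=\ell^{-1}\sH',\qquad \sG=\mathsf C_U^{-1/2}\sG',\qquad\text{and we put }\ \Gamma=\sG^*\sG .
\]
They are smooth, and $\sH$ is causal.

\subsection{Definitions}
\begin{definition}\label{def:prot}
A protocol of length $n$ uses private randomness $A$ at the Tx, private randomness $B_0$ at the Rx, and a public seed $\Theta$. These are independent of each other and of the noises. After channel use $i$ the Rx holds $B_i=(B_0,Y_1,\dots,Y_i)$.

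A discussion is held before the first channel use and after each channel use. It is a sequence of bits, whose length may have any finite bound. The public record, which consists of $\Theta$ and all earlier bits, determines who speaks next and when the discussion ends. Each bit is a function of the record and of the speaker's data, $A$ or $B_i$. We write $F_i$ for the record at the end of discussion $i$, $0\le i\le n$.

The input $X_i$ is a function of $(A,F_{i-1})$ for $1\le i\le n$, and is zero otherwise. For a given $P>0$ it satisfies
\begin{equation}\label{eq:power}
\sum_{i=1}^n\E\|X_i\|^2\le nP .
\end{equation}
The Ev observes $F_n$ and the entire sequence $Z=(Z_i)_{i\in\mathbb Z}$.
\end{definition}

\begin{definition}
A rate $R$ is achievable if there are protocols of length $n$, and keys $K_A=K_A(A,F_n)$ and $K_B=K_B(B_n,F_n)$ of $\lceil nR\rceil$ bits, with two properties as $n\to\infty$. First, $\Pr(K_A\ne K_B)\to0$. Second, the law of $(K_B,Z,F_n)$ approaches, in total variation, that of $(Z,F_n)$ together with an independent uniform key. The secret-key capacity $C_K$ is the supremum of the achievable rates.
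\end{definition}

\begin{definition}
$C_K^{(N)}$ is the secret-key capacity of $N$ independent copies of \eqref{eq:chan}, used simultaneously with total power $NP$. The regularized secret-key capacity is $\lim_{N\to\infty}C_K^{(N)}/N$.
\end{definition}

\section{The Regularized Secret-Key Capacity of the LGMWTC}\label{sec:main}
Let $\sS(\omega)$ be an integrable Hermitian $n_t\times n_t$ function and $\Phi(\omega)$ an $n_t\times n_r$ function. We call the pair $(\sS,\Phi)$ \emph{feasible} if
\[
\Phi\ \text{is strictly causal},\qquad
\Sigma\triangleq\begin{bmatrix}\sS&\Phi\\ \Phi^*&\sI\end{bmatrix}\succeq0\ \text{a.e.},\qquad \av{\Tr\sS}\le P .
\]
Define
\begin{align}
\Psi(\sS,\Phi)&=\sI+\sH\sS\sH^*+\sH\Phi+\Phi^*\sH^*-(\sH\sS+\Phi^*)\sG^*(\sI+\sG\sS\sG^*)^{-1}\sG(\sS\sH^*+\Phi),\label{eq:Psi}\\
R(\sS,\Phi)&=\tfrac12\av{\log\det\Psi(\sS,\Phi)},\qquad
\Cb=\sup_{(\sS,\Phi)\ \text{feasible}}R(\sS,\Phi).\label{eq:Cbar}
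\end{align}
The restriction $\Phi=0$ gives the water-filling rate
\begin{equation}\label{eq:C0}
C_0=\sup_{\sS\succeq0,\ \av{\Tr\sS}\le P}\ \frac12\av{\log\frac{\det(\sI+\sS(\sH^*\sH+\Gamma))}{\det(\sI+\sS\Gamma)}}.
\end{equation}

\begin{theorem}\label{thm:main}
The LGMWTC \eqref{eq:chan} with the power constraint \eqref{eq:power} satisfies
\begin{equation}\label{eq:main}
\max\{C_0,\ \Cb-4\log n_r-15\}\le C_K\le\Cb .
\end{equation}
Moreover, for every $N\ge1$,
\begin{equation}\label{eq:reg}
\Cb-\frac{4\log(Nn_r)+15}{N}\le\frac{C_K^{(N)}}N\le\Cb .
\end{equation}
In particular, the regularized secret-key capacity equals $\Cb$.
\end{theorem}

\begin{remark}
A feasible pair describes the input $X=\Phi*W+V$, where $W$ is the whitened noise of the Rx and $V$ is an independent Gaussian process. Then $\Psi$ is the error spectrum of the Ev's best estimate of the whitened output. For a scalar colored-noise channel with $\sG=0$, \eqref{eq:Cbar} is Kim's formula for the feedback capacity \cite{Kim}. The protocols which prove \eqref{eq:main} satisfy $\E\|X_i\|^2\le P$ for every $i$, so \eqref{eq:main} also holds under the per-symbol constraint of \cite{SZMD}.
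\end{remark}

Completing the square in \eqref{eq:Psi} shows that for every $n_r\times n_e$ matrix $\sL$, with $\sD=\sH-\sL\sG$,
\begin{equation}\label{eq:var}
\Psi(\sS,\Phi)\preceq\Psi_{\sL}(\sS,\Phi)\triangleq\sI+\sL\sL^*+\sD\sS\sD^*+\sD\Phi+\Phi^*\sD^*
=[\sD\ \ \sI]\,\Sigma\,[\sD\ \ \sI]^*+\sL\sL^* .
\end{equation}
Equality holds for the \emph{Wiener filter} $\sL=(\sH\sS+\Phi^*)\sG^*(\sI+\sG\sS\sG^*)^{-1}$. Since $\Psi_\sL$ is affine in $(\sS,\Phi)$, both $\Psi$ and $R$ are concave. Also $\Psi\preceq2(\sI+\sH\sS\sH^*)$. Thus $\Cb$ is finite, concave, and continuous in $P>0$.

\smallskip
{\bf{\slshape Proof Outline}:} A \emph{block channel} of length $n$ is
\begin{equation}\label{eq:block}
Y=\sH X+W,\qquad Z=\sG X+U,
\end{equation}
where $X$ and $Y$ stack $n$ inputs and outputs, $W$ and $U$ are independent standard Gaussian vectors, the matrix $\sH$ is lower triangular, and the matrix $\sG$ is arbitrary. It is used sequentially, as in Definition~\ref{def:prot}. Only $\sG^T\sG$ matters, because $\sG^TZ$ is a sufficient statistic.

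A \emph{policy} is a pair of matrices $(\sK,\Phi)$ with $\Phi$ strictly lower triangular and $\sK\succeq\Phi\Phi^T$. Its \emph{Gaussian system} has input $X=\Phi W+V$, where $V\sim\mathcal N(0,\sK-\Phi\Phi^T)$ is independent of $(W,U)$. Formulas \eqref{eq:Psi} and \eqref{eq:var} apply to these matrices, and in the Gaussian system
\[
h(Y|Z)-h(W)=\tfrac12\log\det\Psi(\sK,\Phi)\triangleq r(\sK,\Phi).
\]
The proof has four steps. We reduce the LGMWTC to block channels, show that no protocol beats the best policy, show that a protocol can nearly match any policy, and pass from policies to spectra.

\subsection{Reduction to a Block Channel}
For $\epsilon\ge0$, let $\cB_{n,\epsilon}$ be the block channel whose Rx matrix is $(1+\epsilon)^{-1/2}\sT_n(\sH)$ and whose Ev matrix is $(\sT_n(\Gamma)+\epsilon\sI)^{1/2}$.

\begin{proposition}\label{pro:red}
(a) If $R$ is achievable, there are protocols for $\cB_{n,0}$ which satisfy \eqref{eq:power} and $I(A;B_n|Z,F_n)\ge nR-o(n)$.

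(b) For each $\epsilon>0$ there is an integer $g$ such that $C_K\ge I(A;Y|Z,F_n)/(n+g)$ for every $n$ and every protocol for $\cB_{n,\epsilon}$ which satisfies \eqref{eq:power}.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:red}.\end{IEEEproof}

\subsection{The Converse for the Block Channel}
\begin{proposition}\label{pro:conv}
Consider any protocol for a block channel, and let $\sK\succ0$ satisfy $\E XX^T\preceq\sK$. Then
\[
I(A;B_n|Z,F_n)\le\max\{r(\sK,\Phi):(\sK,\Phi)\ \text{is a policy}\}.
\]
\end{proposition}
\begin{IEEEproof}
The full proof is in Appendix~\ref{app:conv}; we describe the idea here. The usual telescoping argument gives $\sum_iI(X_{\le i};Y_i|Y_{<i},Z_{\le i})$ for causal $\sG$. This ignores what later outputs of the Ev reveal about $Y_i$. One cannot simply condition on those outputs, since they depend on $Y_i$ through the discussion.

We give the Ev one more Gaussian observation $O$ of $X$, built from the multiplier of the constraint $\Phi\Phi^T\preceq\sK$. By complementary slackness, in the optimal Gaussian system $O$ is a noisy function of $Y$, and so the bound loses nothing there. By stationarity of the Lagrangian, the inputs after time $i$ cancel identically from the linear statistic of $(Z,O,Y_{>i})$ which is sufficient for $Y_{\le i}$. The cancellation is algebraic, so it holds for every protocol. We telescope along these statistics.
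\end{IEEEproof}

\subsection{Achievability for the Block Channel}
\begin{proposition}\label{pro:ach}
For every policy $(\sK,\Phi)$ of a block channel there is a protocol with $X\sim\mathcal N(0,\sK)$ and
\[
I(A;Y|Z,F_n)\ge r(\sK,\Phi)-n(4\log n_r+15).
\]
\end{proposition}
\begin{IEEEproof}
After each channel use, the Rx sends hash bits of its quantized output until the Tx, which knows the noiseless output, can decode it. The Tx then draws a sample from its posterior distribution of the noise, and uses it in place of $W_i$. Its inputs therefore have exactly the prescribed Gaussian law. The details are in Appendix~\ref{app:ach}.
\end{IEEEproof}

\subsection{The Spectral Formula}
\begin{proposition}\label{pro:spec}
(a) For a policy $(\sK,\Phi)$ of $\cB_{n,0}$, define
\[
\tilde\sS(\omega)=\frac1n\sum_{i,k}\sK_{ik}e^{-j\omega(i-k)},\qquad
\tilde\Phi(\omega)=\frac1n\sum_{i,k}\Phi_{ik}e^{-j\omega(i-k)} .
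\]
This pair is feasible for the power $\Tr\sK/n$, and $r(\sK,\Phi)\le nR(\tilde\sS,\tilde\Phi)$.

(b) Let $(\sS,\Phi)$ be feasible and $R'<R(\sS,\Phi)$. For some $\epsilon>0$ and all large $n$, the channel $\cB_{n,\epsilon}$ has a policy $(\sK_n,\Phi_n)$ with $r(\sK_n,\Phi_n)\ge nR'$, in which each diagonal block of $\sK_n$ has trace at most $P$. If $\Phi=0$, then $\Phi_n=0$.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:spec}.\end{IEEEproof}

We now complete the proof of Theorem~\ref{thm:main}. Propositions~\ref{pro:red}(a), \ref{pro:conv}, and \ref{pro:spec}(a), with $\sK=\E XX^T+\eta\sI$, give $C_K\le\Cb(P+n_t\eta)$. Let $\eta\to0$. Propositions~\ref{pro:red}(b), \ref{pro:ach}, and \ref{pro:spec}(b) give $C_K\ge\Cb-4\log n_r-15$. A policy with $\Phi=0$ is itself a protocol, with $A=X$ and $I(A;Y|Z)=r(\sK,0)$. Hence also $C_K\ge C_0$.

Inequality \eqref{eq:reg} follows from \eqref{eq:main} once we show that the value of \eqref{eq:Cbar} for $N$ copies is $N\Cb$. Block-diagonal pairs show that it is at least $N\Cb$. Conversely, the diagonal blocks $(\sS_k,\Phi_k)$ of a feasible pair for $N$ copies are feasible for powers $P_k$ with $\sum_kP_k\le NP$. In \eqref{eq:var}, take $\sL$ block diagonal, with the Wiener filters of these pairs as its blocks. Fischer's inequality gives $\det\Psi\le\det\Psi_\sL\le\prod_k\det\Psi(\sS_k,\Phi_k)$. Thus the value is at most $\sum_k\Cb(P_k)\le N\Cb(P)$. This proves the theorem. The same argument shows that $C_0$ is additive over copies.

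\section{Discussion and Examples}\label{sec:disc}
We first decide when water-filling is optimal, and measure how much it can lose. We then apply Theorem~\ref{thm:main} to echo channels, and finally treat scalar channels.

\subsection{Necessary and Sufficient Condition for $C_K=C_0$}
The lower bound $\Cb-4\log n_r-15$ is informative only for large $n_r$. The next result is exact for any number of antennas.

\begin{theorem}\label{thm:crit}
The supremum in \eqref{eq:C0} is attained. Let $\sS_0$ be any maximizer, and put
\begin{equation}\label{eq:Delta}
\Delta=\sH\big(\sI+\sS_0(\sH^*\sH+\Gamma)\big)^{-1}.
\end{equation}
If $\Delta$ is causal, then $C_0=C_K=\Cb$. Otherwise $C_K>C_0$, and a rate above $C_0$ is achieved by inputs which depend on only one public bit per channel use.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:crit}. The bit is a square wave of high frequency $k$, evaluated at the output. It costs at most $e^{-k^2}$ in key rate. It lets the Tx attain a correlation of order $ke^{-k^2/2}$ with the noise, which gains a constant times $k^2e^{-k^2}$.
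\end{IEEEproof}

For a memoryless channel $\sS_0$ can be taken constant. Then $\Delta$ is constant, and we recover the known capacity.

\subsection{The Size of the Gain}
Cover and Pombra \cite{CP} showed that feedback adds at most half a bit to the capacity of a scalar Gaussian channel, and reproved the Pinsker--Ebert theorem that it at most doubles it. Only the first statement carries over to key agreement.

\begin{proposition}\label{pro:gain}
(a) Every LGMWTC satisfies $C_K\le\Cb\le C_0+n_r/2$. For each $\kappa<1/2$, some LGMWTC has $C_K>C_0+\kappa n_r$.

(b) The ratio $C_K/C_0$ is unbounded over channels with $n_t=2$ and $n_r=n_e=m=1$.
\end{proposition}
\begin{IEEEproof}
Since $\Sigma\preceq2\operatorname{diag}(\sS,\sI)$, \eqref{eq:var} gives $\Psi(\sS,\Phi)\preceq2\Psi(\sS,0)$. This proves the upper bound. For the other claims take $P=1$, white noises of unit variance, and
\[
Y_i=aX_{1,i}+W_i,\qquad Z_i=c\,(aX_{1,i-1}+bX_{2,i})+U_i .
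\]
The choice $\sL=e^{j\omega}/c$ in \eqref{eq:var} and Jensen's inequality give $C_0\le\frac12\log(1+b^2+c^{-2})$.

For (a), let $b=1$. Let $X_1$ be white with variance $1/a$, and let $X_{2,i}=-pW_{i-1}$ with $p=\sqrt{1-1/a}$. Then
\[
\Psi=a+1-\frac{(a-p)^2}{a+p^2+c^{-2}}\longrightarrow4+c^{-2}\qquad(a\to\infty).
\]
So $\Cb-C_0>\kappa$ for large $a$ and $c$. Now take many copies and apply \eqref{eq:reg}.

For (b) we use post-selection, as in \cite{SRLL}. Let $a=1$ and $t\ge2$. The Tx sends independent equiprobable symbols $X_{1,i}=\pm1/t$. The Rx announces whether $|Y_i|\ge t$. This event is independent of $X_{1,i}$; call its probability $p_t$. If it occurs, the Tx sends $X_{2,i+1}=-X_{1,i}/b$, which removes $X_{1,i}$ from the output of the Ev. Otherwise it sends $X_{2,i+1}=0$. Choose $b^2=2p_t/t^2$ and $c=1/b$. The power is $1/t^2+1/2\le1$, and $C_0\le(2\log e)p_t/t^2$. On the announced event, the signs of $X_{1,i}$ and $Y_i$ differ with probability at most $1/(1+e^2)$. Fact F1 of Appendix~\ref{app:pre} gives $C_K\ge p_t\big(1-h_2(1/(1+e^2))\big)\ge0.47p_t$. Hence $C_K/C_0\ge0.16\,t^2$.
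\end{IEEEproof}

\subsection{Application: Wideband Echo Channels}
Powerline channels are often modeled as sums of echoes \cite{ZD}. Suppose that the echoes have flat gains, that their delays are multiples of $\tau_0$, and that the channel is sampled at rate $N/\tau_0$. Its taps are then $N$ samples apart. Accordingly, define the \emph{$N$-fold dilation} of an LGMWTC by replacing $\omega$ with $N\omega$ in $\sH'$, $\sG'$, $\mathsf C_W$, and $\mathsf C_U$. The numbers of antennas and the power per sample are unchanged.

\begin{corollary}\label{cor:echo}
The secret-key capacity per sample of the $N$-fold dilation lies between $\Cb-(4\log(Nn_r)+15)/N$ and $\Cb$, where $\Cb$ is computed for the original channel. It therefore tends to $\Cb$ as $N\to\infty$.
\end{corollary}
\begin{IEEEproof}
The $N$ residue classes of the time index form $N$ independent copies of the original channel, so the lower bound follows from \eqref{eq:reg}. For the upper bound, average a feasible pair of the dilation over the frequency shifts by multiples of $2\pi/N$. By concavity $R$ does not decrease. The result is the dilation of a feasible pair of the original channel, so its value is at most $\Cb$. Now apply \eqref{eq:main}.
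\end{IEEEproof}

\subsection{Scalar Channels}
Let $n_t=n_r=n_e=1$, and put $\alpha=|\sH|^2$ and $\beta=|\sG|^2$.

\begin{corollary}\label{cor:scalar}
Suppose that $\sum_\tau\sH'[\tau]z^\tau$ has no zero in $|z|<1$, and that $\alpha$ and $\beta$ are not both constant. Then $C_K>C_0$ for all $P>0$, with at most one exception. There is no exception if $\alpha$ vanishes at some frequency.
\end{corollary}
\begin{IEEEproof}
Suppose that $\Delta$ is causal. Since $\sH$ is an outer function, the bounded quotient $\Delta/\sH=1/(1+(\alpha+\beta)\sS_0)$ is causal. It is also real, and hence constant. So $(\alpha+\beta)\sS_0=\kappa$ for a constant $\kappa$. The integrand of \eqref{eq:C0} is strictly increasing in $\sS$, so $\av{\sS_0}=P$. Thus $\kappa>0$, and $\kappa$ determines $P$.

As $\sS_0>0$ a.e., the derivative of the integrand, which is proportional to $\alpha/\big((1+\beta\sS_0)(1+\kappa)\big)$, must be constant a.e. Hence $\alpha=c(1+\beta\sS_0)$ for some $c>0$. In particular $\alpha\ge c$, which proves the last claim. Multiplying by $\alpha+\beta$ gives
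\[
\alpha(\alpha+\beta)=c\alpha+c(1+\kappa)\beta .
\]
If this holds for two values of $\kappa$, subtraction shows that $\beta/\alpha$ is constant. The identity then makes $\alpha$ and $\beta$ constant.
\end{IEEEproof}

For instance, the example $\sH=1+e^{-j\omega}$, $\sG=3.1(1-e^{-j\omega})$ of \cite{SZMD} has $C_K>C_0$ at every power. Its Tx--Rx link also shows that the upper bound in \eqref{eq:main} need not be attained by one copy.

\begin{theorem}\label{thm:gap}
Let $Y_i=X_i+X_{i-1}+W_i$ with white noise of unit variance, let $\sG=0$, and let $P=4/3$. Then
\[
C_0<C_K<\Cb=1 .
\]
Consequently $C_K^{(N)}>NC_K$ for all sufficiently large $N$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:gap}. A rate close to $\Cb$ forces the Tx to learn each output almost exactly before the next channel use. For one scalar channel, a discussion which accomplishes this also reveals the outputs to the Ev.
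\end{IEEEproof}

Numerically, $C_0\approx0.90$ bits per channel use for this channel.

\section{Conclusions}\label{sec:conc}
For Gaussian MIMO wiretap channels with finite memory and independent, nondegenerate noises, the regularized secret-key capacity is the value of a concave program with a causality constraint. The program reduces to water-filling exactly when the function \eqref{eq:Delta} is causal. In every other case, adapting the inputs to the public discussion strictly increases the key rate of a single copy. The capacity of a single copy is then known only to within a logarithmic gap, and it can be strictly smaller than the regularized capacity. Its exact value remains open.

\appendices

\section{Preliminaries}\label{app:pre}
We use three standard facts.

\emph{F1 (key distillation \cite{Maurer,AC,BBCM}).} Suppose that the Rx, Tx, and Ev observe i.i.d.\ copies of $Q$, $A'$, and $Z'$, respectively, where $Q$ has a finite alphabet. Then every key rate below $H(Q|Z')-H(Q|A')$ is achievable, by Slepian--Wolf coding followed by universal hashing.

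\emph{F2 (block Toeplitz calculus \cite{GC}).} Let $\sM_n$ be formed from block Toeplitz matrices with continuous symbols by a fixed sequence of sums, products, transposes, and inversions of uniformly positive definite matrices. Let $f$ be formed from the symbols in the same way. If $\sM_n$ is square, then $\frac1n\Tr\sM_n\to\av{\Tr f}$. If the $\sM_n$ are uniformly positive definite, then $\frac1n\log\det\sM_n\to\av{\log\det f}$.

\emph{F3 (prediction error \cite{WM}).} For an integrable $f\succeq0$, the infimum of $\log\det\av{afa^*}$ over causal matrix polynomials $a$ with $a[0]=\sI$ is $\av{\log\det f}$.

\begin{lemma}\label{lem:mono}
(i) Let $J$ be any random variable and $F$ the current record. Appending a bit $b$ to the record lowers $I(A;B_i|J,F)$ by $I(A;b|J,F)$ if the Rx speaks, and by $I(b;B_i|J,F)$ if the Tx speaks. In particular, a discussion cannot increase this quantity.

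(ii) If $J$ is independent of $B$ given $(A,F)$, and $J'$ is a function of $J$, then $I(A;B|J,F)\le I(A;B|J',F)$.
\end{lemma}
\begin{IEEEproof}
Part (i) is the chain rule, applied for each value of the record. For (ii), $I(A;B|J,F)\le I(A,J;B|J',F)=I(A;B|J',F)$.
\end{IEEEproof}

\begin{lemma}\label{lem:ent}
If $Q\in\mathbb Z^d$ satisfies $\Pr(Q\ne0)\le p\le\frac12$ and $\E\|Q\|^2\le dv$, then
\[
H(Q)\le h_2(p)+\frac{pd}2\log\big(2\pi e(1+v/p)\big).
\]
\end{lemma}
\begin{IEEEproof}
The bound increases with $p$, so assume $\Pr(Q\ne0)=p$. Condition on $Q\neq0$, add an independent vector uniform on the centered unit cube, and use the Gaussian bound on differential entropy.
\end{IEEEproof}

\section{Proof of Proposition~\ref{pro:red}}\label{app:red}
(a) Write $W'=\ell*W$ with $W$ white. The Rx of $\cB_{n,0}$ can simulate the Rx of \eqref{eq:chan} causally. It generates $(W_i)_{i\le0}$ privately, places these before its outputs, and applies the filter $\ell$. After whitening, the Ev of \eqref{eq:chan} sees in white noise a linear image of $X$ with Gram matrix $\sT_n(\Gamma)$. This is equivalent to the observation in $\cB_{n,0}$. Finally, secrecy, reliability, and Fano's inequality give
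\[
I(A;B_n|Z,F_n)\ge H(K_B|Z,F_n)-H(K_B|K_A)\ge nR-o(n).
\]

(b) Divide time into frames of $g>2m$ idle samples followed by $n$ active samples. In each frame the Rx discards the first $m$ outputs. This removes the interference from the preceding frame, and makes the retained noises of different frames independent. It filters the remaining outputs by $\ell^{-1}$, starting from the zero state, and keeps the last $n$ results.

These equal $\sT_n(\sH)X$ plus white noise plus an independent Gaussian transient, caused by the $m$ innovations which precede the retained samples. Since $\ell^{-1}$ decays exponentially, the covariance of the transient is at most $\epsilon\sI$ for large $g$, uniformly in $n$. The Rx adds independent Gaussian noise to bring the total noise covariance to $(1+\epsilon)\sI$, and rescales. It thereby obtains, causally, independent copies of the Rx output of $\cB_{n,\epsilon}$.

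Take $g$ so large that also $\sum_{|\tau|>g}\|\Gamma[\tau]\|\le\epsilon$. The Gram matrix of the Ev on all active inputs is then at most the block-diagonal matrix with blocks $\sT_n(\Gamma)+\epsilon\sI$. Hence its observation is a stochastically degraded version of independent copies of the Ev output of $\cB_{n,\epsilon}$.

Run the block protocol independently in each frame. For any finite quantization $Q$ of $Y$, F1 gives
\[
H(Q|Z,F_n)-H(Q|A,F_n)=I(A;Q|Z,F_n)
\]
key bits per frame, since $Z$ is independent of $Q$ given $(A,F_n)$. The supremum over $Q$ is $I(A;Y|Z,F_n)$.

\section{Proof of Proposition~\ref{pro:conv}}\label{app:conv}
Here $\sH$ and $\sG$ are the matrices in \eqref{eq:block}, and information is in nats.

\subsection{Step 1: Optimality Conditions}
Let $\Phi$ maximize $r(\sK,\cdot)$ on the compact convex set of strictly lower triangular matrices with $\Phi\Phi^T\preceq\sK$. Since $r(\sK,0)\ge0$, the matrix $\Psi=\Psi(\sK,\Phi)$ is positive definite. Let $\sL$ be the Wiener filter, $\sD=\sH-\sL\sG$, and $\sM=\Psi^{-1}$. By \eqref{eq:var}, the derivative of $r(\sK,\cdot)$ in a direction $\Phi'$ is $\Tr(\sM\sD\Phi')$.

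The constraint $\frac12(\sK-\Phi\Phi^T)\succeq0$ is convex, and is strictly satisfied by the zero matrix. So it has a multiplier $\Lambda\succeq0$ such that $\Lambda(\sK-\Phi\Phi^T)=0$, and such that $\Tr\big((\sM\sD-\Phi^T\Lambda)\Phi'\big)=0$ for every strictly lower triangular $\Phi'$. The last condition says that
\begin{equation}\label{eq:N}
\sN\triangleq\sM\sD-\Phi^T\Lambda\quad\text{is lower triangular.}
\end{equation}

\subsection{Step 2: The Auxiliary Receiver}
Put $\sE=\Lambda^{1/2}\Phi$ and $\hat\sM=\sM+\sE^T\sE$. Let $U_0$ be a standard Gaussian vector, independent of everything else. Define
\[
O=(\Lambda^{1/2}+\sE\sH)X+U_0,\qquad J=\sM\sL Z+\sE^TO .
\]
Since $\sM\sL\sG=\sM\sH-\sM\sD$ and $\sE^T\Lambda^{1/2}=\Phi^T\Lambda$, we have
\[
J=(\hat\sM\sH-\sN)X+\tilde U,\qquad \tilde U\triangleq\sM\sL U+\sE^TU_0 .
\]
For $0\le i\le n$ let
\[
J^{(i)}=J_{\le i}-\hat\sM_{\le i,>i}Y_{>i}.
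\]
Thus $J^{(n)}=J$, $J^{(0)}$ is empty, and $J^{(i-1)}$ is a function of $(J^{(i)},Y_i)$. Substituting $Y=\sH X+W$ gives
\begin{equation}\label{eq:cancel}
J^{(i)}=\hat\sM_{\le i,\le i}(\sH X)_{\le i}-(\sN X)_{\le i}-\hat\sM_{\le i,>i}W_{>i}+\tilde U_{\le i}.
\end{equation}
Both $\sH$ and $\sN$ are lower triangular. Therefore, however the inputs are generated, $J^{(i)}$ is a linear function of $(X_{\le i},W_{>i},U,U_0)$ alone.

\subsection{Step 3: Eliminating the Inputs}
Consider the given protocol. The pair $(Z,O)$ is independent of $B_n$ given $(A,F_n)$. By the chain rule and Lemma~\ref{lem:mono}(ii),
\begin{align}
I(A;B_n|Z,F_n)&\le I(O;B_n|Z,F_n)+I(A;B_n|Z,O,F_n)\notag\\
&\le h(O|Z)-h(U_0)+I(A;B_n|J^{(n)},F_n).\label{eq:first}
\end{align}
Recall that $X_{\le i}$ is a function of $(A,F_{i-1})$. So \eqref{eq:cancel} has two consequences. The noise $W_i$ is independent of $(A,F_{i-1},J^{(i)})$, and the pair $(J^{(i)},Y_i)$ is independent of $B_{i-1}$ given $(A,F_{i-1})$. Using both parts of Lemma~\ref{lem:mono}, we get
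\begin{align*}
I(A;B_i|J^{(i)},F_i)&\le I(A;B_i|J^{(i)},F_{i-1})\\
&=I(A;Y_i|J^{(i)},F_{i-1})+I(A;B_{i-1}|J^{(i)},Y_i,F_{i-1})\\
&\le h(Y_i|J^{(i)})-h(W_i)+I(A;B_{i-1}|J^{(i-1)},F_{i-1}).
\end{align*}
Also $I(A;B_0|F_0)=0$, by Lemma~\ref{lem:mono}(i). Summing over $i$ and using \eqref{eq:first},
\begin{equation}\label{eq:sum}
I(A;B_n|Z,F_n)\le h(O|Z)-h(U_0)+\sum_{i=1}^nh(Y_i|J^{(i)})-h(W).
\end{equation}

\subsection{Step 4: Gaussian Evaluation}
Let $h_G$ denote entropy in the Gaussian system of $(\sK,\Phi)$, with $O$ and $J^{(i)}$ defined by the same formulas. Let $\Pi J^{(i)}$ be the conditional mean of $Y_i$ given $J^{(i)}$ in that system. By \eqref{eq:cancel}, $Y_i-\Pi J^{(i)}$ is a fixed linear function of $X_{\le i}$ plus a fixed linear function of $(W_{\ge i},U,U_0)$. The two parts are independent, both under the protocol and in the Gaussian system. Since $\E XX^T\preceq\sK$, the second moment of $Y_i-\Pi J^{(i)}$ under the protocol is at most its Gaussian value. Hence $h(Y_i|J^{(i)})\le h_G(Y_i|J^{(i)})$. In the same way, $h(O|Z)\le h_G(O|Z)$.

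In the Gaussian system $X=\Phi W+V$, and complementary slackness gives $\Lambda^{1/2}V=0$ almost surely. So $\Lambda^{1/2}X=\sE W$, and
\[
O=\sE Y+U_0 .
\]
It follows that $h_G(O|Y,Z)=h(U_0)$, and therefore
\begin{equation}\label{eq:price}
h_G(O|Z)-h(U_0)=h_G(Y|Z)-h_G(Y|Z,O).
\end{equation}
Given $Z$, the vector $Y$ has law $\mathcal N(\sL Z,\sM^{-1})$. Given $(Z,O)$, its density is thus proportional to $\exp(-\frac12y^T\hat\sM y+y^TJ)$. Consequently the law of $Y_{\le i}$ given $(Z,O,Y_{>i})$ depends only on $J^{(i)}$, and
\begin{equation}\label{eq:chain}
\sum_ih_G(Y_i|J^{(i)})=\sum_ih_G(Y_i|Z,O,Y_{>i})=h_G(Y|Z,O).
\end{equation}
By \eqref{eq:price} and \eqref{eq:chain}, the right side of \eqref{eq:sum} is at most $h_G(Y|Z)-h(W)=r(\sK,\Phi)$.

\section{Proof of Proposition~\ref{pro:ach}}\label{app:ach}
The protocol combines the idea of simulating feedback by public messages \cite{TW} with interactive hashing of the kind used in \cite{HTW}. Put
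\[
d=n_r,\qquad c=6+2\log d,\qquad h_0=\frac d2\log(2\pi ed^2).
\]
Let $s_i=(\sH X)_i$, which the Tx knows, and let $Q_i=\lfloor dY_i\rfloor\in\mathbb Z^d$, rounded coordinatewise. Let $p_s$ be the law of $Q_i$ given $s_i=s$. If a vector uniform on $[0,1)^d$ is added to $Q_i$, each coordinate of the sum is within $1$ of that of $dY_i$. The Gaussian entropy bound therefore gives, for all $s$,
\[
H(p_s)\le\frac d2\log\big(2\pi e(d+1)^2\big)\le h_0+\log e .
\]
Put $t_s(q)=\lceil c-\log p_s(q)\rceil$. Then $\E\,t_{s_i}(Q_i)\le\bar t\triangleq h_0+c+2.45$, and $\bar t\le11d^2$.

\emph{The discussion.} For each $i$ and each $q\in\mathbb Z^d$, the seed $\Theta$ contains an independent string of fair bits, the hash of $q$. The Rx sends the hash of $Q_i$ one bit at a time. After bit $t$, the Tx says ``stop'' if the bits received match the hash of some $q$ with $t_{s_i}(q)\le t$, and it guesses this $q$. The discussion ends in any case after $\lceil2^c\bar t\,\rceil$ hash bits. Call its transcript $\varphi_i$, and the number of hash bits $T_i$.

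The probability that some $q\ne Q_i$ matches in its first $t_{s_i}(q)$ bits is at most $\sum_q2^{-t_{s_i}(q)}\le2^{-c}$. By Markov's inequality, $t_{s_i}(Q_i)$ exceeds the cap with probability at most $2^{-c}$. So the guess is correct with probability at least $1-2^{1-c}$. Moreover $1\le T_i\le t_{s_i}(Q_i)$, and $\varphi_i$ is determined by $T_i$ and the hash bits. Thus
\begin{equation}\label{eq:Hphi}
H(\varphi_i)\le\E T_i+H(T_i)\le\bar t+\log(e\bar t\,)\le h_0+4\log d+14 .
\end{equation}

\emph{The inputs.} The Tx privately draws $V\sim\mathcal N(0,\sK-\Phi\Phi^T)$. After discussion $i$ it privately draws $\tilde W_i$ from the conditional law of $W_i$ given $(s_i,\Theta,\varphi_i)$. It sends $X=\Phi\tilde W+V$, which is possible because $\Phi$ is strictly lower triangular.

Given $\Theta$, $V$, and everything up to discussion $i-1$, the vectors $\tilde W_i$ and $W_i$ have the same law $\mathcal N(0,\sI)$. So $\tilde W$ is white and independent of $(V,U,\Theta)$. With $\tilde Y=\sH X+\tilde W$, the triple $(X,\tilde Y,Z)$ therefore has the law of the Gaussian system, and is independent of $\Theta$. Putting $\tilde Q_i=\lfloor d\tilde Y_i\rfloor$, we obtain
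\begin{equation}\label{eq:HQ}
H(\tilde Q|Z,\Theta)\ge h(\tilde Y|Z)+nd\log d=r(\sK,\Phi)+nh_0 .
\end{equation}

\emph{The rate.} The guess of the Tx equals $\tilde Q_i$ with the same probability as it equals $Q_i$. Hence $\Pr(\tilde Q_i\ne Q_i)\le2^{2-c}=1/(16d^2)$. Each coordinate of $\tilde Q_i-Q_i$ has second moment at most $(2d+1)^2\le9d^2$. Lemma~\ref{lem:ent} gives $H(\tilde Q_i|Q_i)\le1$. Since $\tilde Q$ is a function of $(A,F_n)$,
\[
I(A;Y|Z,F_n)\ge I(\tilde Q;Q|Z,F_n)\ge H(\tilde Q|Z,\Theta)-\sum_iH(\varphi_i)-\sum_iH(\tilde Q_i|Q_i).
\]
The proposition follows from \eqref{eq:Hphi} and \eqref{eq:HQ}.

\section{Proof of Proposition~\ref{pro:spec}}\label{app:spec}
(a) Concatenate independent copies of the pair $(X,W)$ of the Gaussian system along $\mathbb Z$. The time-averaged spectral density of the resulting cyclostationary process is the matrix $\Sigma$ of $(\tilde\sS,\tilde\Phi)$. This proves feasibility.

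Let $Y=\sH*X+W$ and $Z=\sG*X+U$, with $U$ white. Given $X$ and $W$ outside one block, the earlier outputs $Y$ are known, and that block is a copy of $\cB_{n,0}$. By the chain rule, for $b$ consecutive blocks,
\begin{equation}\label{eq:low}
h(Y_1,\dots,Y_{bn}|Z)\ge b\,r(\sK,\Phi)+\frac{bnn_r}2\log(2\pi e).
\end{equation}
Let $\sL$ be the Wiener filter of $(\tilde\sS,\tilde\Phi)$, which is smooth. The process $\Xi=Y-\sL*Z$ has time-averaged spectral density $\tilde\Psi=\Psi(\tilde\sS,\tilde\Phi)$. Let $a$ be a causal polynomial with $a[0]=\sI$. By the chain rule, the Gaussian entropy bound, and concavity of $\log\det$, the left side of \eqref{eq:low} is at most
\[
h(\Xi_1,\dots,\Xi_{bn})\le O(1)+\sum_{i=\deg a+1}^{bn}h\big((a*\Xi)_i\big)\le O(1)+\frac{bn}2\log\det\Big(2\pi e\av{a\tilde\Psi a^*}\Big).
\]
Divide by $b$, let $b\to\infty$, and apply F3.

(b) Replace $(\sS,\Phi)$ by $(1-t)(\sS,\Phi)+t(P\sI/n_t,0)$. By concavity the new $\Psi$ is at least $1-t$ times the old one, so $R$ remains above $R'$ for small $t>0$. Now $\Sigma\succeq\kappa\sI$ for some $\kappa>0$, and \eqref{eq:var} gives $\Psi\succeq\kappa\sI$. Taking Fej\'er means preserves feasibility and these bounds, and the means converge a.e. By Fatou's lemma we may thus assume that $\sS$ and $\Phi$ are trigonometric polynomials.

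Take $\sK_n=\sT_n(\sS)$ and $\Phi_n=\sT_n(\Phi)$. This is a policy with $\Psi(\sK_n,\Phi_n)\succeq\kappa\sI$. If $\sG_n$ is the Ev matrix of $\cB_{n,\epsilon}$, then
\[
\sG_n^T(\sI+\sG_n\sK_n\sG_n^T)^{-1}\sG_n=\big(\sT_n(\Gamma+\epsilon\sI)^{-1}+\sK_n\big)^{-1},
\]
so F2 applies to \eqref{eq:Psi}. It shows that $r(\sK_n,\Phi_n)/n$ converges to $R(\sS,\Phi)$ computed with $(1+\epsilon)^{-1/2}\sH$ and $\Gamma+\epsilon\sI$. By uniform convergence, this limit exceeds $R'$ for small $\epsilon$.

\section{Proof of Theorem~\ref{thm:crit}}\label{app:crit}
Information is in nats in this appendix.

\subsection{Existence of $\sS_0$}
A maximizing sequence for \eqref{eq:C0} is bounded in $L^1$. By Koml\'os' theorem \cite{Komlos}, the Ces\`aro means of a subsequence converge a.e.\ to some $\sS_0$, which is feasible by Fatou's lemma. The means are still maximizing, by concavity. Their integrands are nonnegative and grow at most logarithmically in $\Tr\sS$, so they are uniformly integrable. Hence $\sS_0$ is a maximizer.

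For any pair $(\sS,0)$, the Wiener filter gives $\sD=\sH(\sI+\sS\Gamma)^{-1}$ and $\Psi=\sI+\sD\sS\sH^*$. Thus
\begin{equation}\label{eq:MD}
\Psi^{-1}\sD=\sH\big(\sI+\sS(\sH^*\sH+\Gamma)\big)^{-1}\triangleq\Delta_\sS .
\end{equation}
If $\mathsf F$ stacks $\sH$ above $\sG$, then $\Delta_\sS$ is the upper block of $(\sI+\mathsf F\sS\mathsf F^*)^{-1}\mathsf F$. So $\Delta_\sS$ is bounded uniformly in $\sS$.

\subsection{The Causal Case}
Let $\Psi_0$ and $\sD_0$ correspond to $(\sS_0,0)$. By \eqref{eq:var} and concavity of $\ln\det$, every feasible pair satisfies
\[
\ln\det\Psi(\sS,\Phi)\le\ln\det\Psi_0+\Tr\big(\sD_0^*\Psi_0^{-1}\sD_0(\sS-\sS_0)\big)+2\operatorname{Re}\Tr(\Delta\Phi).
\]
The middle term is the right derivative at $t=0$ of $\ln\det\Psi(\sS_0+t(\sS-\sS_0),0)$. The difference quotients increase as $t\downarrow0$, and have nonpositive means because $\sS_0$ is optimal. By monotone convergence, the middle term has nonpositive mean. If $\Delta$ is causal, then $\av{\Tr\Delta\Phi}=0$. Hence $\Cb\le C_0$, and Theorem~\ref{thm:main} gives $C_0=C_K=\Cb$.

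\subsection{The Noncausal Case}
There are now $d\ge1$ and real unit vectors $u,v$ with $a\triangleq u^T\Delta[-d]v>0$. Fix $k>0$, $0<\mu<\sqrt P$, $0<\epsilon\le1$, and a trigonometric polynomial $\sS\succeq0$ with $\av{\Tr\sS}\le P-\mu^2$. We use $\cB_{n,\epsilon}$, whose matrices we denote by $\sH_n$ and $\sG_n$.

Let $A=V\sim\mathcal N(0,\sT_n(\sS))$, and let $\Theta$ consist of independent uniform phases $\theta_i$. After channel use $i$ the Rx announces
\[
\varphi_i=\operatorname{sign}\cos(ku^TY_i+\theta_i).
\]
The Tx computes $\psi_i=ku^T(\sH_nX)_i+\theta_i$ modulo $2\pi$, and $\zeta_i=-\varphi_i\sin\psi_i$. It sends $X=V+\mu\Xi$, where $\Xi_i=v\zeta_{i-d}$ for $i>d$ and $\Xi_i=0$ otherwise.

The phases $\psi_i$ are i.i.d.\ uniform and independent of $(V,W,U)$, and $\varphi_i=\operatorname{sign}\cos(ku^TW_i+\psi_i)$. So the pairs $(\zeta_i,W_i)$ are i.i.d.\ and independent of $(V,U)$. Averaging over $\psi_i$ gives $\E[\zeta_i|W_i]=\frac2\pi\sin(ku^TW_i)$. Therefore
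\begin{equation}\label{eq:rho}
\E\zeta_i=0,\qquad\E\zeta_i^2=\tfrac12,\qquad\E\zeta_iW_i=\rho u,\qquad\rho\triangleq\tfrac2\pi ke^{-k^2/2}.
\end{equation}
In particular, the power constraint holds.

\emph{Cost of the announcements.} The conditional mean of $\varphi_i$ given $(V,\Theta,\varphi_{<i})$ is $m(\psi_i)$, where $m$ is the square wave convolved with $\mathcal N(0,k^2)$. The square wave has mean zero, so Parseval's identity gives $\E\,m(\psi_i)^2\le e^{-k^2}$. Since $h_2(p)\ge4p(1-p)\ln2$, we get $H(\varphi|V,\Theta)\ge n(1-e^{-k^2})\ln2$. The chain rule gives $h(Y|V,\Theta)=h(W)$, and $\varphi$ is a function of $(Y,\Theta)$. Hence
\begin{align}
I(A;Y|Z,F_n)&=h(Y|Z,\Theta,\varphi)-h(W)+H(\varphi|V,\Theta)\notag\\
&\ge h(Y|Z,\Theta)-h(W)-ne^{-k^2}.\label{eq:cost}
\end{align}

\emph{Gain from the adaptation.} Let $q$ be the law of $(V,\Theta,Y,Z)$ when $X=V$, and let $\sL_n$, $\sD_n$, and $\Psi_n$ be the corresponding matrices. Each $\Xi_i$ is a function of $(V,\Theta,Y_{<i})$. By the chain rule, the divergence of the actual law from $q$ is
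\[
\frac{\mu^2}2\,\E\big(\|\sH_n\Xi\|^2+\|\sG_n\Xi\|^2\big)\le c_1\mu^2n,
\]
where $c_1$ depends only on the channel. This also bounds the conditional divergence of the law of $Y$ given $(Z,\Theta)$. So $h(Y|Z,\Theta)\ge\E[-\ln q(Y|Z)]-c_1\mu^2n$. Now
\[
Y-\sL_nZ=(\sD_nV+W-\sL_nU)+\mu\sD_n\Xi .
\]
Expand the quadratic form in $-\ln q(Y|Z)$ and drop the nonnegative term of order $\mu^2$. This gives
\[
h(Y|Z,\Theta)-h(W)\ge r(\sT_n(\sS),0)+\mu\Tr\big(\Psi_n^{-1}\sD_n\,\E\,\Xi W^T\big)-c_1\mu^2n .
\]
By \eqref{eq:rho}, $\E\,\Xi W^T=\rho\,\sT_n(vu^Te^{-j\omega d})$. Combine this with \eqref{eq:cost} and Proposition~\ref{pro:red}(b). Let $n\to\infty$, using F2 and \eqref{eq:MD}, and then let $\epsilon\to0$. We obtain
\[
C_K\ge R(\sS,0)+\mu\rho\,u^T\Delta_\sS[-d]v-c_1\mu^2-e^{-k^2}.
\]
Let $\sS$ run through the Fej\'er means of $\sS_\mu=(1-\mu^2/P)\sS_0$. By Fatou's lemma and bounded convergence, the same inequality holds for $\sS_\mu$. Concavity gives $R(\sS_\mu,0)\ge(1-\mu^2/P)C_0$, and bounded convergence gives $u^T\Delta_{\sS_\mu}[-d]v\ge a/2$ for small $\mu$. With $c_2=c_1+C_0/P$, for all small $\mu$ and all $k$,
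\[
C_K\ge C_0+\tfrac12\mu\rho a-c_2\mu^2-e^{-k^2}.
\]
Take $\mu=\rho a/(4c_2)$, which tends to zero as $k\to\infty$. For large $k$,
\[
C_K-C_0\ge\Big(\frac{a^2k^2}{4\pi^2c_2}-1\Big)e^{-k^2}>0 .
\]

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
Corollary~\ref{cor:scalar} gives $C_K>C_0$, and the last assertion follows from \eqref{eq:reg} once $C_K<\Cb$. It remains to prove that $\Cb=1$ and $C_K<1$.

\subsection{Step 1: The Optimal Pair and Its Stability}
Write $z=e^{-j\omega}$, so that $\sH=1+z$. Let $\Phi_*=-z/(1-z/2)$, a first-order feedback filter of the kind used in \cite{Butman,Kim}. Then
\[
\av{|\Phi_*|^2}=\frac43,\qquad 1+\sH\Phi_*=\frac{(1-2z)(1+z/2)}{1-z/2},\qquad\Psi_*\triangleq|1+\sH\Phi_*|^2=|2+z|^2 .
\]
Thus $R(|\Phi_*|^2,\Phi_*)=1$. For any feasible pair put $\chi=\sS-|\Phi|^2+|\Phi-\Phi_*|^2\ge0$, and let $\lambda=9/20$. Direct expansion gives
\[
\frac{\Psi}{\Psi_*}-1-\lambda(\sS-|\Phi_*|^2)=\Big(\frac{|\sH|^2}{\Psi_*}-\lambda\Big)\chi+2\operatorname{Re}\big((\Phi-\Phi_*)\nu^*\big),
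\]
where
\[
\nu=\frac{\sH^*(1+\sH\Phi_*)}{\Psi_*}-\lambda\Phi_*=\frac{2+5z^{-1}}{10(2+z^{-1})}.
\]
The expansion of $\nu$ has no positive powers of $z$, so the term involving $\nu$ has mean zero. Also $|\sH|^2/\Psi_*\le4/9=\lambda-1/180$. Using $\ln x\le x-1$ and $\av\sS\le4/3$, we get $\av{\ln(\Psi/\Psi_*)}\le-\av\chi/180$. Hence
\begin{equation}\label{eq:stab}
R(\sS,\Phi)\le1-\av\chi/250 .
\end{equation}
In particular, $\Cb=1$.

\subsection{Step 2: Near-Optimal Protocols Reveal the Outputs to the Tx}
Suppose that $C_K=1$. By Proposition~\ref{pro:red}(a), there are protocols with $n\to\infty$ and
\begin{equation}\label{eq:near}
I(A;B_n|F_n)\ge n-o(n).
\end{equation}
The second moments $\sK=\E XX^T$ and $\Phi=\E XW^T$ of such a protocol form a policy. Lemma~\ref{lem:mono}(i) and Proposition~\ref{pro:spec}(a) give
\[
I(A;B_n|F_n)\le\sum_iI(A;Y_i|B_{i-1},F_{i-1})\le h(Y)-h(W)\le r(\sK,\Phi)\le nR(\tilde\sS,\tilde\Phi).
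\]
Extend $X$ and $W$ by zero outside $\{1,\dots,n\}$, and let $X^\circ=\Phi_**W$. For the pair $(\tilde\sS,\tilde\Phi)$ we have $\av\chi=\frac1n\sum_{i\in\mathbb Z}\E(X_i-X_i^\circ)^2$. By \eqref{eq:stab}, this tends to zero.

Below, ``on average'' refers to the average over $1\le i\le n$. Since $X^\circ_{i+1}=X^\circ_i/2-W_i$, the estimate $\hat W_i=X_i/2-X_{i+1}$ has vanishing mean square error on average. It is a function of $(A,F_i)$. Moreover, $s_i=X_i+X_{i-1}$ differs by a vanishing mean square, on average, from a centered Gaussian variable of variance at most $16/3$.

Fix a small $\delta>0$, and put $Q_i=\lfloor Y_i/\delta\rfloor$ and $\hat Q_i=\lfloor(s_i+\hat W_i)/\delta\rfloor$. The probability that $Y_i$ is within $\eta$ of $\delta\mathbb Z$ is $O(\eta/\delta)$, uniformly in $s_i$. So, as $n\to\infty$,
\begin{equation}\label{eq:TxKnows}
\Pr(\hat Q_i\ne Q_i)\to0\quad\text{on average.}
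\end{equation}

\subsection{Step 3: The Discussion Depends Essentially on the Quantized Outputs}
From here on, information is in nats. Let $I_i=I(A;B_i|Q_{\le i},F_i)$. By the chain rule,
\[
I(A;B_i|Q_{\le i},F_{i-1})=I(A;B_{i-1}|Q_{\le i},F_{i-1})+I(A;Y_i|B_{i-1},Q_i,F_{i-1}).
\]
The first term is at most $I(A,Q_i;B_{i-1}|Q_{<i},F_{i-1})=I_{i-1}$, because $Q_i$ is independent of $B_{i-1}$ given $(A,F_{i-1})$. The second is at most
\[
\ln\delta-h(Y_i|Q_i,s_i)\le\E(\delta|W_i|+\delta^2/2)\le2\delta,
\]
by the variation of the Gaussian log-density over one cell. Let $\Omega_i=(Q_{<i},F_{i-1})$. Let $\gamma_i$ be the total decrease, in Lemma~\ref{lem:mono}(i) with $J=Q_{\le i}$, caused by the bits of the Rx in discussion $i$. Then $I_i\le I_{i-1}+2\delta-\gamma_i$, and so
\begin{equation}\label{eq:budget}
I_n+\sum_i\gamma_i\le2\delta n .
\end{equation}

Let $\varphi_i$ be the transcript of discussion $i$, and let $\mathbb P$ be the law of $(\Omega_i,A,Q_i,\varphi_i)$. Define $\mathbb P'$ by drawing each bit of the Rx from its conditional law given only $\Omega_i$, $Q_i$, and the preceding bits, and leaving everything else unchanged. The chain rule gives $D(\mathbb P\|\mathbb P')=\gamma_i$. By \eqref{eq:budget} and Pinsker's inequality, the total variation distance between $\mathbb P$ and $\mathbb P'$ is at most $\sqrt\delta$ on average. By construction,
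\begin{equation}\label{eq:prod}
\mathbb P'(Q_i=q\,|\,A,\Omega_i,\varphi_i)\propto\Pr(Q_i=q\,|\,s_i)\,w(q).
\end{equation}
Here $w(q)$ is the product of the conditional probabilities of the bits of the Rx. It depends on $(\Omega_i,\varphi_i)$, but not on $A$.

\subsection{Step 4: The Outputs Are Also Revealed to the Ev}
Define $L$ by $e^{9L^2/2}=\delta^{-1/4}$. Let $q_i$ maximize $w(q)$ over $|q|\le L/\delta$. It is a function of $(Q_{<i},F_i)$. Let $\mathcal E_i$ be the event that $|s_i|\le L$ and $|Q_i|\le L/\delta$. It has the same probability under $\mathbb P$ and $\mathbb P'$. By Step 2 and the Gaussian tail bound, it fails with average probability $O(\delta^\kappa)+o(1)$, for an absolute constant $0<\kappa\le1/4$.

For $|s_i|\le L$, the probabilities $\Pr(Q_i=q|s_i)$ with $|q|\le L/\delta$ are within a factor $e^{9L^2/2}$ of each other. Suppose that $|s_i|\le L$, $|\hat Q_i|\le L/\delta$, and $\hat Q_i\ne q_i$. Then \eqref{eq:prod} gives, conditionally on $(A,\Omega_i,\varphi_i)$,
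\[
\mathbb P'(Q_i=\hat Q_i)\le\delta^{-1/4}\,\mathbb P'(Q_i=q_i)\le\delta^{-1/4}\,\mathbb P'(Q_i\ne\hat Q_i).
\]
Unconditionally, therefore,
\[
\mathbb P'(Q_i\ne q_i)\le\mathbb P'(\mathcal E_i^c)+(1+\delta^{-1/4})\,\mathbb P'(Q_i\ne\hat Q_i).
\]
Return to $\mathbb P$ using the total variation bound, and apply \eqref{eq:TxKnows}. We find that $\Pr(Q_i\ne q_i)=O(\delta^\kappa)+o(1)$ on average. The average second moment of $Q_i-q_i$ is $O(L^2/\delta^2)$. Apply Lemma~\ref{lem:ent} to $Q_i-q_i$ with a uniformly random index $i$. This gives
\[
\frac1nH(Q|F_n)\le\frac1n\sum_iH(Q_i|Q_{<i},F_i)=O\big(\delta^\kappa\ln(1/\delta)\big)+o(1).
\]
Together with \eqref{eq:budget},
\[
\frac1nI(A;B_n|F_n)\le\frac{I_n+H(Q|F_n)}n=O\big(\delta^\kappa\ln(1/\delta)\big)+o(1).
\]
For small $\delta$ this contradicts \eqref{eq:near}. Hence $C_K<1$.

\end{document}
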